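# PolyStepOR with a Vanishing Residual: Full-Space Stationarity from a Fixed Search Map

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyStepOR (Nguyen et al., 2026) trains a predictor from the costs of the decisions it induces. Its main theorem bounds the squared gradient of a smoothed loss by $O(T^{-1/2})$ plus a residual summed over parameter blocks, and it controls only directions inside the search space. We strengthen this guarantee without changing the update. For bounded losses and smoothly randomized radii, momentum with an averaged output gives the rate $O(T^{-4/7})$. At high temperature, two of the three residual terms also shrink by a factor proportional to the block size. The third term, the block discrepancy, cannot be removed for the original objective. For finite decision sets, we remove it by drawing one Gaussian search map and smoothing at the scale of a single probe. With $d$ search coordinates and orthoplex probes, it is replaced by an $\widetilde O(d^{-1/2})$ term, and we give a matching example. This bound controls the gradient in the full parameter space, allows fixed radii, and needs no smoothness assumption.

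## 1 Introduction

Routes, schedules and purchases are often chosen by a solver whose inputs come from a learned predictor. Decision-focused learning (DFL) fits that predictor to the cost of the resulting decisions. With finitely many decisions, this cost is piecewise constant in the predictor's parameters, so its derivatives carry no information. PolyStepOR (Nguyen et al., 2026) uses cost comparisons instead. It divides $d$ search coordinates into $P$ blocks of size $q$, probes each block along a rotated polytope, and averages the directions with softmax weights.

Theorems 6 and 8 of Nguyen et al. bound the expected squared gradient of a smoothed loss by $O(T^{-1/2})$ plus a residual. Each block contributes three errors to the residual: softmax nonlinearity, evaluation error, and the discrepancy between smoothing one block and smoothing all blocks. The bound is silent about directions outside the search space. Its smoothness hypothesis can also fail for fixed probe radii. We ask how much more the same iteration guarantees, and make three contributions:

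1. For the original objective with smoothly randomized radii, we improve the rate to $O(T^{-4/7})$. Above a temperature comparable to the cost range, we divide the squared softmax and evaluation errors by a factor of order $q$. We also show that the block discrepancy is a real obstruction.
2. For finite decision sets and a fixed Gaussian search map, we prove full-space stationarity of a Gaussian smoothing, for any block size and fixed radii. An $\widetilde O(d^{-1/2})$ term replaces the block discrepancy, and its exponent is sharp. For affine predictors, the bound is independent of the numbers of parameters and training instances.
3. For a free-energy objective, we obtain a residual that vanishes with the block size at every fixed temperature.

## 2 Related work

**Discontinuous losses.** The closest results are those of Nguyen et al. (2026) and the PolyStep analysis they extend (Le, 2026). Andrieu et al. (2025) and Miasojedow and Zakrzewski (2026) prove stationarity for other smoothing methods, which can sample all parameter directions. Fazlyab et al. (2026) interpret softmax-weighted Gaussian sampling as gradient descent on a free energy. We use that interpretation in Theorem 5.

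**Momentum and bias.** With unbiased gradients and a Lipschitz Hessian, the exponent $4/7$ is known (Fang et al., 2019; Cutkosky and Mehta, 2020). Our exponentially averaged output follows Zhang and Cutkosky (2024). Other updates are faster given Hessian estimates (Arjevani et al., 2020). A bias controlled only in Euclidean norm leaves a residual (Ajalloeian and Stich, 2020; Shyam and Bullins, 2026). We treat the plain heavy-ball update and also allow errors that are large in norm but have little effect on predictions.

**Fixed randomness.** Random subspaces have been used for objectives with few relevant directions (Wang et al., 2016) and for stationarity in generalized linear models (Arora et al., 2023). Uniform convergence justifies reusing random numbers in PEGASUS (Ng and Jordan, 2000). Counting decisions yields generalization bounds for DFL (El Balghiti et al., 2019). We combine these ideas by controlling the probe error for one pair of instances at a time. Our losses are discontinuous, and their mean may depend on every parameter direction.

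## 3 Problem setup

Let $\ell_i(\theta)\in[0,W]$ be the realized decision cost of instance $i$, measurable in $\theta\in\mathbb R^{D_\theta}$. Write $L=\mathbb E_i\ell_i$ for the training mean. Write $L_{\mathcal B}$ for the mean over a batch of $B$ instances sampled with replacement. Theorem 1 needs no further structure. Theorems 3 and 5 use the following condition.

**Assumption D (Decision structure).** Each loss has the form $\ell_i(\theta)=\psi_i(M_i\theta)$ with $M_i\in\mathbb R^{p\times D_\theta}$. The value of $\psi_i$ is determined by the signs of at most $H$ polynomials on $\mathbb R^p$, each of degree at most $H$.

Consider an affine predictor of a linear objective over a finite set $\mathcal F$, with ties broken in a fixed order. Then $p$ is the number of predicted coefficients and $H=|\mathcal F|^2$ suffices. Affine predictions of knapsack weights or capacity also qualify, with any bounded recourse cost, because the predicted feasibility of each selection is a linear sign test. For a ReLU predictor, $M_i\theta$ can list the first-layer preactivations and all later parameters.

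Let $\Pi_i$ project orthogonally onto the row space of $M_i$. The *prediction seminorm* is
$$|u|_*^2=\mathbb E_i\|\Pi_iu\|^2\le\|u\|^2. \tag{1}$$
Throughout, $Z$ is a standard Gaussian vector and $\lesssim$ hides a universal constant.

## 4 Method

### 4.1 The update

We use the iteration of Nguyen et al. with $\theta(y)=\theta_0+Ay$ and $d=Pq$. The map $A$ stays fixed during training.

At each step, draw a fresh batch. Independently for each block, apply a Haar rotation to the regular unit simplex or orthoplex, obtaining vertices $u_{j1},\dots,u_{jV}\in\mathbb R^q$. With block embeddings $E_j$, the exact probe costs are
$$C_{jv}=\frac1K\sum_{k=1}^KL_{\mathcal B}\bigl(\theta(y_t+\rho_kE_ju_{jv})\bigr).$$
After a common shift, the observed row $\widehat C_{j:}$ may differ from $C_{j:}$ by at most $\beta_j\le\beta\le W$ in each entry. Starting from $y_0=v_0=0$, set
$$D_t=\sum_{j,v}\operatorname{softmax}(-\widehat C_{j:}/\varepsilon)_v\,E_ju_{jv},\qquad v_{t+1}=\mu v_t+sD_t,\qquad y_{t+1}=y_t+v_{t+1}. \tag{2}$$
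We write $\bar\rho$ for the mean probe radius and $\mathcal H_t$ for the history before step $t$, including $A$.

### 4.2 The output

Let $\Pr(J=k)=(1-\mu)\mu^k$ for $k\ge0$, and put $y_t=0$ for $t<0$. Define an average and its dispersion by
$$\bar y_t=\mathbb E_J\,y_{t-J},\qquad \Omega_t=\mathbb E_J\,|y_{t-J}-\bar y_t|^2.$$
Here $|y|=\|y\|$ in Theorem 1, and $|y|=|Ay|_*$ in Theorems 3 and 5.

Among the indices $\lfloor T/2\rfloor,\dots,T-1$, keep the half with the smallest dispersion, rounding up. Draw $\tau$ uniformly from those kept, and return $\hat y=\bar y_\tau$ and $\hat\theta=\theta(\hat y)$. This takes no solver calls. When $\mu=0$, the output is an iterate.

## 5 When does the residual vanish?

We begin with the original objective, identify its obstruction, and then use the decision structure. All proofs are in Appendix A.

**What improves for every bounded loss.** Use the smooth radius randomization of Nguyen et al. (Appendix A.7). It defines a smooth, compactly supported block kernel, which is a mixture of uniform distributions on centered balls. Let $G_j$ smooth $L(\theta(y))$ with this kernel in block $j$, and let $F$ smooth it independently in all blocks. Nguyen et al. prove
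$$\mathbb E\Bigl[-\frac1{V\varepsilon}\sum_vC_{jv}u_{jv}\Bigm|\mathcal H_t\Bigr]=-\gamma\nabla_jG_j(y_t),\qquad\gamma=\frac{\bar\rho}{q\varepsilon}. \tag{3}$$
Let $\sigma_j^2$ bound the conditional second moment of the spread $\max_vC_{jv}-\min_vC_{jv}$. Let $\kappa_j$ bound $\|\nabla_jG_j-\nabla_jF\|$ along the run. Their residual is $b^2/\gamma^2$, where
$$b^2=\sum_j\Bigl(\frac{\sigma_j^2}{4\varepsilon^2}+\gamma\kappa_j+2\tanh\frac{\beta_j}{2\varepsilon}\Bigr)^2.$$
Since the loss is bounded and the kernel is smooth, there is a length $\lambda>0$ with $\|\nabla^mF\|\le W/\lambda^m$ for $m=1,2,3$.

**Theorem 1 (Faster rate and smaller bias).** *In this setting, put*
$$\vartheta=\min\Bigl\{1,\frac{e^{(W+2\beta)/\varepsilon}}q\Bigr\},\qquad b_*^2=\sum_j\Bigl(\sqrt\vartheta\,\frac{\sigma_j^2}{4\varepsilon^2}+\gamma\kappa_j+\sqrt\vartheta\,\frac{\beta_j}{\varepsilon}\Bigr)^2.$$
*For every $T$, there are constants $s>0$ and $\mu\in[0,1)$, given in the proof, for which*
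$$\mathbb E\|\nabla F(\hat y)\|^2\lesssim\frac{W^2}{\lambda^2}\Bigl[\frac1T+\Bigl(\frac{\lambda^2q^2P\vartheta}{\bar\rho^2\,T}\Bigr)^{4/7}\Bigr]+\frac{b_*^2}{\gamma^2}.$$
*Theorems 6 and 8 of Nguyen et al. also hold as stated with $b_*$ in place of $b$.*

For $\varepsilon\ge3W$ we have $\vartheta\le e/q$, and raising the temperature further does not slow the rate. With one block and exact costs, the choice $\varepsilon=WT$ makes the whole bound $O(T^{-4/7})$. The earlier bound has order $\varepsilon T^{-1/2}+\varepsilon^{-2}$, whose minimum has order $T^{-1/3}$.

The block discrepancy is unchanged in Theorem 1. The next result explains why.

**Proposition 2 (The joint smoothing can be out of reach).** *Fix $q\ge2$ and a radius law supported in $(0,\rho_{\max}]$. Let $A$ have independent $N(0,1)$ entries, let $\theta_0=0$, and take the two-decision loss $L(\theta)=W\mathbf 1\{e_1^\top\theta>P^{1/4}\}$ with exact costs. With probability tending to one as $P\to\infty$, every run of (2) stays at $y=0$, while*
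$$\|\nabla F(0)\|^2\ge\frac{(q+2)W^2}{9\rho_{\max}^2}.$$

**What a fixed random map guarantees.** The objective $F$ adds perturbations from all $P$ blocks, so it detects boundaries that no probe reaches. We therefore smooth at the scale of one probe. For deterministic radii, define
$$\Psi(\theta)=\sum_{k=1}^K\frac{\rho_k}{K\bar\rho}\,\mathbb E\,L(\theta+\rho_kZ),\qquad\rho=\min_k\rho_k>0.$$
This function is defined on all of $\mathbb R^{D_\theta}$. It depends on neither $A$ nor the partition into blocks.

**Theorem 3 (Full-space stationarity).** *Suppose Assumption D holds and $\varepsilon\ge3W$. Draw $A$ once, with independent $N(0,1)$ entries. Allow any $q\ge1$, and put $n=d$ for the orthoplex and $n=P$ for the simplex. For every $T$, there are constants $s$ and $\mu$, given in the proof, for which*
$$\mathbb E\|\nabla\Psi(\hat\theta)\|^2\lesssim\frac{W^2}{\rho^2}\Bigl[\frac1T+\frac1{(BT)^{4/7}}+\sqrt{\frac{p\log(3nH)}n}+\frac{W^2}{\varepsilon^2}+\frac{\beta^2}{W^2}\Bigr]. \tag{4}$$
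*The expectation includes $A$. With full batches the second term is absent, and one may take $\mu=0$ and $s=\varepsilon\rho^2/(4W\bar\rho P)$.*

No error in (4) accumulates over blocks. With exact costs, the bound tends to zero as $T$, $n$ and $\varepsilon$ grow. At fixed $p$ and $H$, it does so uniformly in $D_\theta$, even though the iterates never leave one affine subspace of dimension at most $d$.

The probe direction need not be close to $-\nabla\Psi$ in Euclidean norm. We show that, after scaling, its linear part is close to the negative batch gradient in the seminorm (1). The effect of instance $i$'s probes on the predictions of instance $i'$ involves at most $2p$ dimensions. It therefore concentrates uniformly in $\theta$, which handles the dependence of the iterates on $A$.

**Proposition 4 (The exponent of $d$ is sharp).** *Take $q=K=W=\rho=1$, Gaussian $A$, and exact full-batch costs. There is a universal $c>0$ such that, for all large $d$, some training set with an affine predictor, $p=1$, and at most three decisions per instance has the following property. If $\varepsilon\ge\sqrt d$, $\mu=0$ and $0<s\le\varepsilon/(4d)$, then*
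$$\mathbb E\inf_{t\ge0}\|\nabla\Psi(\theta(y_t))\|^2\ge c\,d^{-1/2}.$$

These parameters include the step length prescribed in Theorem 3.

**What happens at a fixed temperature.** For large blocks, most of the softmax error is itself a gradient. Define the free energy
$$\Phi=\mathbb E_{\mathcal B}\Phi_{\mathcal B},\qquad\Phi_{\mathcal B}(\theta)=-\varepsilon\log\mathbb E\exp\bigl(-L_{\mathcal B}(\theta+\rho Z)/\varepsilon\bigr).$$
For this objective, define (1) using batches and the projections onto their joint row spaces.

**Theorem 5 (Any temperature).** *Suppose Assumption D holds. Use Gaussian $A$, orthoplex probes, one fixed radius $\rho$, and exact costs. Put $\Lambda=Bp\log(3dBH)$. For every $\varepsilon>0$ and $T$, suitable constants $s$ and $\mu$ give*
$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le c(W/\varepsilon)\,\frac{W^2}{\rho^2}\Bigl[T^{-4/7}+\sqrt{\frac\Lambda d}+\frac\Lambda q\Bigr],$$
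*where $c(W/\varepsilon)$ depends only on $W/\varepsilon$.*

## 6 Discussion and conclusion

The PolyStepOR update admits a faster rate and a smaller residual than previously shown. Its block discrepancy is unavoidable for the joint smoothing. With finite decision structure and a Gaussian search map, the same update approaches stationarity of a single-probe smoothing in every parameter direction.

Theorem 1 keeps the original objective, whereas Theorems 3 and 5 change it and add Assumption D. The bound (4) is informative only when $n$ is large relative to $p\log H$, so it does not explain the small search spaces in the experiments of Nguyen et al. Proposition 4 concerns $q=1$, and larger blocks might do better. We do not claim that $4/7$ is optimal. Orthonormalized maps, cost normalization and fixed-order epochs remain open, and stationarity still does not imply optimal decisions.

## A Full analysis and proofs

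We bound the error of one softmax direction, analyze repeated steps with such errors, and then control the fixed search map. The lower bounds come last.

### A.1 Softmax directions

We follow the interpolation in Lemma 7 of Nguyen et al. The gain comes from the identity $\sum_vu_vu_v^\top=(V/q)I$, which holds for both polytopes.

**Lemma 6 (Softmax in a tight frame).** *Write $D(C)=\sum_v\operatorname{softmax}(-C/\varepsilon)_vu_v$. Let $C$ have spread $\Delta\le W$, and let $\widehat C$ be within $\beta'\le\beta$ of $C$ after a common shift. Then*
$$\Bigl\|D(C)+\frac1{V\varepsilon}\sum_vC_vu_v\Bigr\|\le\frac{\sqrt\vartheta\,\Delta^2}{4\varepsilon^2},\qquad\|D(\widehat C)-D(C)\|\le\frac{\sqrt\vartheta\,\beta'}\varepsilon,\qquad\|D(\widehat C)\|\le\frac{3\sqrt\vartheta\,W}{2\varepsilon}.$$

*Proof.* Let $\pi$ be the softmax weights of a cost row with spread at most $W+2\beta$. Then $\pi_v\le e^{(W+2\beta)/\varepsilon}/V$. Since the $u_v$ are also unit vectors, $\sum_v\pi_vu_vu_v^\top\preceq\vartheta I$. By Cauchy–Schwarz,
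$$\Bigl\|\sum_v\pi_va_vu_v\Bigr\|^2\le\vartheta\sum_v\pi_va_v^2\qquad\text{for all }a\in\mathbb R^V. \tag{5}$$
Consider a segment of such rows with logits $z^0+tz$, $0\le t\le1$, and direction $\phi(t)$. Let $\bar z$ be the mean of $z$ under the current weights, and let $r$ be the spread of $z$. Differentiation gives
$$\phi'=\sum_v\pi_v(z_v-\bar z)u_v,\qquad\phi''=\sum_v\pi_v\bigl[(z_v-\bar z)^2-\operatorname{Var}_\pi z\bigr]u_v.$$
We have $\operatorname{Var}_\pi z\le r^2/4$ and $\mathbb E_\pi(z-\bar z)^4\le r^4/4$. Thus (5) yields $\|\phi'\|\le\sqrt\vartheta\,r/2$ and $\|\phi''\|\le\sqrt\vartheta\,r^2/2$.

Since $D(0)=0$, Taylor's formula from $0$ to $C$ proves the first bound. Integrating $\phi'$ from $C$ to the shifted $\widehat C$ proves the second. Integrating from $0$ to $\widehat C$ proves the third. ∎

### A.2 Momentum with two kinds of error

Let $|\cdot|_*\le\|\cdot\|$ be a seminorm induced by a positive semidefinite matrix. Suppose $f$ is twice continuously differentiable, takes values in $[0,1]$, and satisfies
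$$|\langle\nabla f(x),u\rangle|\le|u|_*,\qquad|u^\top\nabla^2f(x)u|\le|u|_*^2,\qquad\|\nabla f(x+u)-\nabla f(x)-\nabla^2f(x)u\|\le|u|_*^2. \tag{6}$$
With $\mu=1-\alpha$ and $m_0=0$, consider
$$m_{t+1}=\mu m_t+\alpha g_t,\qquad x_{t+1}=x_t-hm_{t+1},\qquad g_t=\nabla f(x_t)+\xi_t+e_t+w_t.$$
Here $x_0$ is deterministic. The three errors are $\mathcal H_{t+1}$-measurable and satisfy
$$\mathbb E[\xi_t\mid\mathcal H_t]=0,\qquad\mathbb E[\|\xi_t\|^4\mid\mathcal H_t]\le S^4,\qquad\mathbb E\|e_t\|^4\le b_0^4,\qquad\mathbb E|w_t|_*^4\le\delta^4.$$

**Proposition 7.** *Put $\Gamma=1/T+(S^2/T)^{4/7}+b_0^2+\delta$. Choose*
$$\alpha=\min\{1,\Gamma/S^2\},\qquad h=\tfrac14\min\{1,\alpha\Gamma^{-1/4}\},$$
*with $\alpha=1$ if $S=0$. The output rule of Section 4.2, applied to $x_t$ and $|\cdot|_*$, gives $\mathbb E\|\nabla f(\bar x_\tau)\|^2\lesssim\Gamma$.*

*Proof.* Since $\|\nabla f\|\le1$, we may assume $\Gamma\le1$. The parameter choices imply
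$$\alpha S^2\le\Gamma,\qquad\frac{S^2}T\le\Gamma^{7/4},\qquad\frac1{hT}\le4\Gamma,\qquad\frac{h^2}{\alpha^2}\le\Gamma^{-1/2}. \tag{7}$$
Write $\operatorname{av}$ for the average over $0\le t<T$. Split $m_t=a_t+c_t$, where $c_0=0$ and $c_{t+1}=\mu c_t+\alpha w_t$. Minkowski's inequality gives $\mathbb E|c_t|_*^4\le\delta^4$.

*Size of the momentum.* Put $X=\operatorname{av}\|a_{t+1}\|^2$. The recursion can be written as
$$\nabla f(x_t)+\xi_t+e_t=a_{t+1}+\frac\mu\alpha(a_{t+1}-a_t).$$
Take the inner product with $a_{t+1}$ and use $2\langle a_{t+1}-a_t,a_{t+1}\rangle\ge\|a_{t+1}\|^2-\|a_t\|^2$. Telescoping gives
$$X\le\operatorname{av}\langle\nabla f(x_t)+\xi_t+e_t,a_{t+1}\rangle.$$
The first two conditions in (6) give
$$f(x_{t+1})\le f(x_t)-h\langle\nabla f(x_t),a_{t+1}\rangle+h|c_{t+1}|_*+h^2\|a_{t+1}\|^2+h^2|c_{t+1}|_*^2.$$
Sum this inequality and combine it with the preceding one. Use $h\le1/4$ and $\langle e_t,a_{t+1}\rangle\le\|e_t\|^2+\|a_{t+1}\|^2/4$.

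The vector $\tilde a_t=a_{t+1}-\alpha(\xi_t+e_t)$ is $\mathcal H_t$-measurable. In terms of it, we obtain $X/2\le Y+\mathcal M$, where
$$Y=\frac1{hT}+\operatorname{av}\Bigl[\|e_t\|^2+\alpha\|\xi_t\|(\|\xi_t\|+\|e_t\|)+|c_{t+1}|_*+|c_{t+1}|_*^2\Bigr],\qquad\mathcal M=\operatorname{av}\langle\xi_t,\tilde a_t\rangle.$$
The moment assumptions and (7) give $\|Y\|_{L^2}\lesssim\Gamma$. Since $\mathbb E\mathcal M=0$, we have $\mathbb EX\lesssim\Gamma$. Orthogonality of martingale differences then gives
$$\mathbb E\mathcal M^2\le\frac{3S^2}T\bigl(\mathbb EX+\alpha^2S^2+b_0^2\bigr)\lesssim\Gamma^2.$$
Hence $\|X\|_{L^2}\lesssim\Gamma$.

*Averaged gradients.* Set $x_k=x_0$ and $m_k=0$ for $k<0$. Unrolling the recursion for $a_t$ gives
$$\mathbb E_J\nabla f(x_{t-J})=a_{t+1}-\sum_{k=0}^t\alpha\mu^{t-k}(\xi_k+e_k)+\mu^{t+1}\nabla f(x_0).$$
The sum over $\xi_k$ has second moment at most $\alpha S^2$. The sum over $e_k$ has second moment at most $b_0^2$.

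The last term vanishes if $\alpha=1$. Otherwise $\alpha T\ge\Gamma^{-3/4}$, so its squared norm is at most $e^{-\alpha T}\lesssim\Gamma$ for $t\ge\lfloor T/2\rfloor$. Given the run, each index is selected with probability at most $4/T$. Therefore
$$\mathbb E\|\mathbb E_J\nabla f(x_{\tau-J})\|^2\lesssim\Gamma. \tag{8}$$

*Dispersion.* A mean minimizes the expected squared distance, so
$$\Omega_t\le\mathbb E_J|x_{t-J}-x_t|_*^2\le h^2\,\mathbb E_J\Bigl[J\sum_{k=t-J+1}^t|m_k|_*^2\Bigr].$$
Since $\mathbb EJ^2\le2/\alpha^2$, averaging over $t$ gives
$$\operatorname{av}\Omega_t\le\frac{4h^2}{\alpha^2}\bigl(X+\operatorname{av}|c_{t+1}|_*^2\bigr).$$
The selection rule ensures $\Omega_\tau\le4\operatorname{av}\Omega_t$. Thus $\mathbb E\Omega_\tau^2\lesssim\Gamma$ by (7).

Finally, apply the third condition in (6) at $\bar x_\tau$ and average over $J$. The linear term cancels, leaving
$$\|\nabla f(\bar x_\tau)-\mathbb E_J\nabla f(x_{\tau-J})\|\le\Omega_\tau.$$
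Together with (8), this proves the claim. ∎

*Proof of Theorem 1.* Identity (3) and Lemma 6 give
$$\|\mathbb E[D_t\mid\mathcal H_t]+\gamma\nabla F(y_t)\|\le b_*.$$
This is the bias hypothesis of the two earlier theorems, which proves the last assertion.

For the rate, put $x=y/\lambda$, $f(x)=F(\lambda x)/W$ and $g_t=-\lambda D_t/(W\gamma)$. Then (6) holds with the Euclidean norm. Take $w_t=0$ and $\xi_t=g_t-\mathbb E[g_t\mid\mathcal H_t]$. The bias bound and Lemma 6 allow
$$b_0=\frac{\lambda b_*}{W\gamma},\qquad S=\frac{3\lambda q\sqrt{P\vartheta}}{\bar\rho},\qquad\delta=0.$$
With $\mu=1-\alpha$ and $s=\lambda^2h\alpha/(W\gamma)$, iteration (2) is the recursion of Proposition 7. Rescaling its conclusion proves the theorem. ∎

### A.3 Probes from a fixed search map

We use two standard facts.

- Any $m\ge p$ polynomials of degree at most $k$ in $p$ variables realize at most $(8ekm/p)^p$ patterns in $\{-1,0,1\}^m$. This is Warren's bound, in the form given by Goldberg and Jerrum (1995). In particular, $(8ekm)^p$ is a bound for every $m\ge1$.
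- Let $M$ be fixed and let $G$ be a standard Gaussian matrix with $n$ columns. Chevet's inequality and Gaussian concentration (Vershynin, 2018) give
$$\bigl\|\,\|MG\|_{\rm op}\bigr\|_{L^8}\lesssim\|M\|_{\rm F}+\sqrt n\,\|M\|_{\rm op}. \tag{9}$$

**Lemma 8 (Uniform probe error).** *Let $\ell$ take values in $[0,1]$ and satisfy Assumption D. Let $\Pi$ be a fixed orthogonal projection of rank at most $p\le n$. For $r>0$ and independent standard Gaussian vectors $Z_1,\dots,Z_n$, the variable*
$$\sup_\theta\Bigl\|\frac1n\sum_{m=1}^n\ell(\theta+rZ_m)\Pi Z_m-\mathbb E\,\ell(\theta+rZ)\Pi Z\Bigr\|$$
*has $L^8$ norm $\lesssim\sqrt{p\log(3nH)/n}$. The same bound holds with $\Pi Z_m$ and $\Pi Z$ replaced by $1$.*

*Proof.* Symmetrization bounds the norm by $2/n$ times the $L^8$ norm of
$$\sup_\theta\Bigl\|\sum_m\zeta_m\ell(\theta+rZ_m)\Pi Z_m\Bigr\|,$$
where the $\zeta_m$ are independent uniform signs.

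Condition on $G=(Z_1,\dots,Z_n)$. The vector $(\ell(\theta+rZ_m))_m$ is determined by the signs of $nH$ polynomials in $p$ variables. It therefore takes at most $(8enH^2)^p$ values.

A $1/2$-net of the unit sphere in the range of $\Pi$ has at most $5^p$ points. Maximizing over it recovers norms within a factor of two. For each value vector and net point $u$, the sum $\sum_m\zeta_m\ell(\theta+rZ_m)\langle u,Z_m\rangle$ is sub-Gaussian with variance proxy at most $\|\Pi G\|_{\rm op}^2$.

A union bound, integrated over the tail, bounds the conditional $L^8$ norm of the supremum by a constant times $\|\Pi G\|_{\rm op}\sqrt{p\log(3nH)}$. Now apply (9). In the scalar case no net is needed, and the variance proxy is at most $n$. ∎

*Proof of Theorem 3.* Rescale so that $W=\rho=1$. Define $\Psi_i$ from $\ell_i$ as $\Psi$ is defined from $L$.

*Regularity.* For $\ell_{i,r}(\theta)=\mathbb E\ell_i(\theta+rZ)$, Parseval's identity for Hermite expansions reads
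$$\sum_{m\ge1}\frac{r^{2m}}{m!}\|\nabla^m\ell_{i,r}(\theta)\|_{\rm F}^2=\operatorname{Var}\ell_i(\theta+rZ)\le\frac14.$$
Thus $\|\nabla^m\Psi_i\|\le\sqrt{m!}/2$. Also $\Psi_i(\theta+u)=\Psi_i(\theta+\Pi_iu)$. Taylor's formula and averaging over $i$ show that $\Psi$ satisfies (6) with the seminorm (1). In particular, (4) is trivial if $p>n$, so assume $p\le n$.

*Decomposition.* Put $\theta_t=\theta(y_t)$ and $Z_{jv}=AE_ju_{jv}$. Define
$$g_t=-\frac{\varepsilon}{\bar\rho P}AD_t,\qquad\widehat G_i(\theta)=\frac1{K\bar\rho PV}\sum_{k,j,v}\ell_i(\theta+\rho_kZ_{jv})Z_{jv}.$$
Lemma 6 and $\vartheta\le e/q$ give
$$g_t=\frac1B\sum_{i\in\mathcal B}\widehat G_i(\theta_t)+Az_t,\qquad\|z_t\|\lesssim\frac{\varepsilon^{-1}+\beta}{\sqrt d}.$$
Let $\Sigma=\mathbb E_i\Pi_i$, and let $Q$ project onto its leading $\min\{d,D_\theta\}$ eigenvectors. Then $g_t=\nabla\Psi(\theta_t)+\xi_t+e_t+w_t$, with
$$\xi_t=\frac1B\sum_{i\in\mathcal B}\nabla\Psi_i(\theta_t)-\nabla\Psi(\theta_t),\qquad e_t=QAz_t,$$
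$$w_t=\frac1B\sum_{i\in\mathcal B}(\widehat G_i-\nabla\Psi_i)(\theta_t)+(I-Q)Az_t.$$

*Batch noise and softmax remainder.* Given $\mathcal H_t$, the vector $\xi_t$ averages $B$ independent centered vectors of norm at most one. Its fourth moment is at most $3/B^2$, so we take $S^2=2/B$. For full batches, $S=0$.

By (9), $\|QA\|_{\rm op}$ has $L^4$ norm $\lesssim\sqrt d$. Hence $b_0\lesssim\varepsilon^{-1}+\beta$.

Since $\operatorname{tr}\Sigma\le p$, the matrix $\Sigma^{1/2}(I-Q)$ has Frobenius norm at most $\sqrt p$ and operator norm at most $\sqrt{p/d}$. By (9), $|(I-Q)Az_t|_*$ has $L^4$ norm $\lesssim\sqrt{p/d}$.

*Probe error.* The current rotations are independent of $A$. For the orthoplex, the vectors $Z_{jv}$ split into two families, each consisting of $d$ independent standard Gaussians. For the simplex, fixing $v$ gives a family of $P$ independent standard Gaussians. These are statements about unconditional laws, and different families need not be independent.

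Gaussian integration by parts gives $\mathbb E\widehat G_i(\theta)=\nabla\Psi_i(\theta)$ for each fixed $\theta$. For a pair of instances, put
$$\Xi_{ii'}=\sup_\theta\|\Pi_{i'}(\widehat G_i-\nabla\Psi_i)(\theta)\|.$$
Apply Lemma 8 to each family and radius, and use $\bar\rho\ge1$. Minkowski's inequality gives $\|\Xi_{ii'}\|_{L^4}\lesssim\sqrt{p\log(3nH)/n}$.

However $\theta_t$ depends on $A$, Jensen's inequality gives
$$\Bigl|\frac1B\sum_{i\in\mathcal B}(\widehat G_i-\nabla\Psi_i)(\theta_t)\Bigr|_*^4\le\frac1B\sum_{i\in\mathcal B}\mathbb E_{i'}\Xi_{ii'}^4.$$
The batch is independent of the variables $\Xi_{ii'}$. Taking expectations, we may therefore choose $\delta\lesssim\sqrt{p\log(3nH)/n}$.

With $\mu=1-\alpha$ and $s=h\alpha\varepsilon/(\bar\rho P)$, the parameters $\theta_t$ follow the recursion of Proposition 7. This proves (4). In the original units, $s=h\alpha\varepsilon\rho^2/(W\bar\rho P)$. For full batches and $\Gamma\le1$, we have $\alpha=1$ and $h=1/4$. For $\Gamma>1$, any step satisfies the bound. ∎

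### A.4 Fixed temperature

*Proof of Theorem 5.* Set $W=\rho=1$, and let all constants in this proof depend on $\varepsilon$. For a batch, put
$$\chi=e^{-L_{\mathcal B}/\varepsilon},\qquad z(\theta)=\mathbb E\chi(\theta+Z),\qquad z'(\theta)=\nabla z(\theta)=\mathbb E[\chi(\theta+Z)Z].$$
The function $\chi$ takes values in $[e^{-1/\varepsilon},1]$ and satisfies Assumption D with parameters $(Bp,BH)$.

The Hermite bound above controls the derivatives of $z$. Since $z$ is bounded below, the first three derivatives of $\Phi_{\mathcal B}=-\varepsilon\log z$ are bounded by constants. Hence $x\mapsto\Phi(\lambda x)$ takes values in $[0,1]$ and satisfies (6) with the batch seminorm, for a constant $\lambda\le1$. We may assume $\Lambda\le q$, since otherwise the claim is trivial.

Let $\hat z_j$ and $\hat z_j'$ be the empirical versions of $z$ and $z'$ over the $2q$ probes of block $j$. Then
$$g_t:=-\frac\varepsilon PAD_t=-\frac\varepsilon P\sum_j\frac{\hat z_j'}{\hat z_j},\qquad\nabla\Phi_{\mathcal B}=-\varepsilon\frac{z'}z.$$
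With $\Delta_j=\hat z_j'-z'-(z'/z)(\hat z_j-z)$, we have the identity
$$\frac{\hat z_j'}{\hat z_j}-\frac{z'}z=\frac{\Delta_j}z-\frac{\Delta_j(\hat z_j-z)}{z\hat z_j}.$$
Project onto the row space of a second batch, and take suprema over $\theta$. The denominators are bounded below, and $\|z'\|\le1$.

The average of the first term over $j$ is controlled by Lemma 8 with $n=d$. Its $L^4$ norm is $O(\sqrt{\Lambda/d})$. For the second term, Lemma 8 with $n=q$ and Hölder's inequality give $O(\Lambda/q)$.

The Jensen argument from the preceding proof now applies to $w_t=g_t-\nabla\Phi_{\mathcal B}(\theta_t)$. It gives $\delta=O(\sqrt{\Lambda/d}+\Lambda/q)$. The batch noise $\nabla\Phi_{\mathcal B}(\theta_t)-\nabla\Phi(\theta_t)$ is bounded and conditionally centered, and $e_t=0$. Apply Proposition 7 in the coordinates $x=\theta/\lambda$, with $\mu=1-\alpha$ and $s=\l^{}\!\!\;$ replaced by the matching step $s=\lambda^2h\alpha\varepsilon/P$. ∎

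### A.5 Lower bounds

*Proof of Proposition 2.* Split $a=A^\top e_1$ into blocks $a_j$. With probability tending to one,
$$\rho_{\max}\max_j\|a_j\|<P^{1/4}\qquad\text{and}\qquad\|a\|^2\ge P/2.$$
On this event, every probe from $y=0$ has cost zero, so the iterate never moves.

Let $\xi$ be the joint perturbation defining $F$, and let $\nu$ be its coordinate variance. A mixture of uniform balls satisfies $\nu\le\rho_{\max}^2/(q+2)$. The variable $a^\top\xi$ has variance $\varsigma^2=\nu\|a\|^2$. Its density $\pi$ is symmetric and unimodal, being a convolution of such densities.

Each summand $a_j^\top\xi_j$ is bounded by $P^{1/4}=o(\varsigma)$, so the central limit theorem applies. For large $P$,
$$\pi(P^{1/4})\ge\frac{\Pr(P^{1/4}\le a^\top\xi\le\varsigma)}{\varsigma}\ge\frac1{3\varsigma}.$$
Since $\nabla F(0)=W\pi(P^{1/4})a$, the claim follows. ∎

*Proof of Proposition 4.* The idea is that one heavily weighted instance exerts a persistent force of order $d^{-1/2}$ on unrelated coordinates.

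Let $\varphi$ be the standard normal density. Put $a=\sqrt{1+2\log2}$, so that $\varphi(a)=\varphi(1)/2$. Fix small $\eta,\omega\in(0,1)$, to be chosen below, and let $k=\lfloor\omega\sqrt d/20\rfloor$. For parameters $x=(x_0,\dots,x_k)$ initialized at zero, take
$$L(x)=\frac12\Bigl(\mathbf 1\{x_0>a\}+\frac12\mathbf 1\{x_0<-1\}\Bigr)+\frac\omega{2k}\sum_{i=1}^k\mathbf 1\{x_i>0\}.$$
This is a mean of $2k$ instances. Half have predicted costs $(0,a-x_0,1+x_0)$ and true costs $(0,1,1/2)$. The others have predicted costs $(0,-x_i)$ and true costs $(0,\omega)$.

The update is $x^+=x-hg(x)$, where $g=-(\varepsilon/d)AD$ and $h=sd/\varepsilon\le1/4$. Index the rows of $A$ by $0,\dots,k$, and define
$$U_{li}(t)=\frac1{2d}\sum_{m=1}^d\bigl(\mathbf 1\{A_{lm}>t\}-\mathbf 1\{-A_{lm}>t\}\bigr)A_{im}.$$
For $q=1$, each block direction is $-\tanh((C_+-C_-)/(2\varepsilon))$. Since $|\tanh u-u|\le|u|^3/3$ and $\varepsilon^2\ge d$,
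$$2g_i(x)=U_{0i}(a-x_0)-\tfrac12U_{0i}(1+x_0)+\frac\omega k\sum_{l=1}^kU_{li}(-x_l)+r_i(x), \tag{10}$$
with $\mathbb E\sup_x|r_i|\lesssim1/d$.

We need two estimates.

- The law of large numbers and monotonicity on each half-line give $\sup_t|U_{ii}(t)-\varphi(t)|\to0$ in probability.
- For $l\ne i$, condition on row $l$. Then $U_{li}$ runs through the partial sums of a Gaussian random walk, ordered by decreasing $|A_{lm}|$. Doob's inequality gives $\mathbb E\sup_t|U_{li}(t)|\le d^{-1/2}$. An interval of length $2\eta$ involves $O(\eta d)$ increments in expectation, so the expected oscillation there is $O(\sqrt{\eta/d})$.

*The first coordinate stays near zero.* By (10), $2g_0(x)$ converges in probability, uniformly in $x$, to
$$\varphi(a-x_0)-\tfrac12\varphi(1+x_0)=\varphi(a)e^{-x_0^2/2}\bigl(e^{ax_0}-e^{-x_0}\bigr).$$
This function has the sign of $x_0$, and its derivative is bounded by one. The limiting update is therefore increasing and moves both endpoints of $[-\eta,\eta]$ inward by a constant multiple of $h$. Hence $|x_0|\le\eta$ throughout the run, with probability tending to one.

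*Many other coordinates are trapped.* Fix $i\ge1$. The variable
$$Y_i=\sqrt d\,\bigl(U_{0i}(a)-\tfrac12U_{0i}(1)\bigr)$$
has a nondegenerate normal limit. Thus $\Pr(-3\le Y_i\le-2)\to p_0$ for a universal $p_0>0$.

Put $N_i(x)=2g_i(x)-(\omega/k)U_{ii}(-x_i)$. The second estimate gives
$$\mathbb E\sup_{x:\,|x_0|\le\eta}\bigl|\sqrt d\,N_i(x)-Y_i\bigr|\lesssim\sqrt\eta+\omega+d^{-1/2}.$$
Choose $\eta$ and $\omega$ so that this expectation is at most $p_0/4$ for large $d$. By Markov's inequality, the following then hold together, throughout the run, with probability at least $p_0/2$:
$$|x_0|\le\eta,\qquad\sqrt d\,N_i(x)\in[-4,-1],\qquad\sup_t|U_{ii}(t)-\varphi(t)|\le0.01.$$
For large $d$, we have $\omega\sqrt d/k\in[20,21]$. On this event,
$$2\sqrt d\,g_i\ge20(\varphi(1)-0.01)-4>0\quad\text{for }x_i\in[-1,0],$$
$$2\sqrt d\,g_i\le21(\varphi(3)+0.01)-1<0\quad\text{for }x_i\le-3.$$
Each step changes $x_i$ by $O(d^{-1/2})$, so $x_i$ remains in $[-4,0]$. At every iterate,
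$$\partial_i\Psi(x)=\frac\omega{2k}\varphi(x_i)\ge\frac{10\varphi(4)}{\sqrt d}.$$
Summing over $i$ gives
$$\mathbb E\inf_t\|\nabla\Psi(\theta(y_t))\|^2\ge\frac{50p_0\varphi(4)^2k}d\ge c\,d^{-1/2}.\qquad∎$$
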